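\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Bayesian strategies do not attain the upper class of the strong law
of large numbers self-normalized by $p$-th powers, $1<p<2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the one-sided unbounded forecasting game, with the sum of
Reality's moves normalized by the sum of their $p$-th absolute powers,
$1<p<2$. We characterize by integral tests the increasing upper functions
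that can be forced by some strategy, and those that can be weakly forced by
some Bayesian mixture of constant-proportion strategies. For $p=2$ Sato,
Miyabe and Takemura showed that the two classes coincide. We prove that they
differ for every $p\in(1,2)$. In particular the critical coefficient of the
triple logarithm in the law of the iterated logarithm is $3/2$ for Bayesian
strategies, whereas for the game it is $1+\gamma$ with an explicit
$\gamma=\gamma(p)\in(0,1/2)$.
\end{abstract}

\section{Introduction}

A standard way of forcing a strong law of large numbers (SLLN) in
game-theoretic probability \cite{SV} is to divide the initial capital among
constant betting proportions according to a prior $\mu$. When Reality's moves
satisfy $x_i\ge-1$, this Bayesian strategy has the capital
\begin{equation}\label{eq:bayes}
\cK_n^\mu=\int_{[0,1]} Z_n(\epsilon)\,\mu(d\epsilon),\qquad
Z_n(\epsilon)=\prod_{i=1}^n(1+\epsilon x_i).
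\end{equation}
Write $S_n=\sum_{i\le n}x_i$ and $A_n^2=\sum_{i\le n}x_i^2$, and let $\psi$ be
positive and increasing. Sato, Miyabe and Takemura \cite[Section 5.2]{Sato}
proved that Skeptic can force $S_n\le A_n\psi(A_n^2)$ for all large $n$, given
$A_n\to\infty$, exactly when $\psi$ passes the
Erd\H{o}s--Feller--Kolmogorov--Petrowsky (EFKP) test
\begin{equation}\label{eq:efkp}
\int^\infty\psi(\lambda)e^{-\psi(\lambda)^2/2}\frac{d\lambda}{\lambda}<\infty .
\end{equation}
They also proved that each such bound is weakly forced by a strategy of the
form \eqref{eq:bayes}. Thus priors account for the whole upper class.

In this paper we determine how far these results extend when the normalizer
gives less weight to large moves. Some weight is necessary, because the SLLN
fails in this game for the normalizer $n$ \cite[Proposition 6.1]{Sato} and
also for $\sum|x_i|$ (Section \ref{sec:other}). We therefore consider
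$V_n=\sum_{i\le n}|x_i|^p$ with $1<p<2$. The same proofs cover
$V_n=\sum_{i\le n}\min(x_i^2,|x_i|^p)$, which never exceeds $A_n^2$.

Our first result is the exact integral test for these normalizers. Let
$q=p/(p-1)$ and let $\ln_k$ be the $k$ times iterated logarithm. For a constant
$\kappa=\kappa(p)$, the test shows that
\begin{equation}\label{eq:typical}
V_n\to\infty\ \ \Rightarrow\ \
S_n\le V_n^{1/p}\left(\frac{\ln_2V_n+\beta\ln_3V_n}{\kappa}\right)^{1/q}
\ \text{ for all large }n
\end{equation}
can be forced if and only if $\beta>1+\gamma$. Here
\begin{equation}\label{eq:gamma}
\gamma=\frac1{2(p-1)(1+u)},\qquad\text{where $u>0$ solves}\quad
\frac{u^2}{1+u}=p\,\bigl(u-\ln(1+u)\bigr).
\end{equation}
We have $0<\gamma<1/2$. For instance $\gamma\approx0.355$ when $p=3/2$.

Our second result is a lower bound for all priors. A Bayesian strategy weakly
forcing \eqref{eq:typical} exists if and only if $\beta>3/2$. The lower bound
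persists if the prior has negative weights, and even if each account
$Z_n(\epsilon)$ is frozen at the round that is best in hindsight. Hence the
correspondence between priors and the upper class cannot be extended to any
$p\in(1,2)$.

The closest earlier work on these normalizers is that of de la Pe\~na, Klass
and Lai \cite{DKL}. Their Lemma 3.9 gives exponential supermartingales
involving $\sum|x_i|^p$ and contains the constant $c$ used below, and their
mixture arguments give bounds of the order $V_n^{1/p}(\ln_2V_n)^{1/q}$. The
upper bound to first order should be regarded as essentially theirs. Integral
tests under normalization by squares were proved by Griffin and Kuelbs
\cite{GK} for a class of i.i.d.\ sequences, and by Sasai, Miyabe and Takemura
\cite{Sasai} for martingales with suitably bounded increments. Both have the
form \eqref{eq:efkp}. The use of mixtures for such boundaries goes back to
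Robbins and Siegmund \cite{RS}, and recent work has emphasized their
optimality. Balsubramani \cite{Bal} derives the coefficient $3/2$ from a game
in which the bettor chooses a prior. Orabona \cite{Ora} shows, for bounded
payoffs, that suitable priors attain the best leading constant of the expected
rejection time among all tests. As far as we know, neither the test with the
exponent $\gamma$ nor the separation from Bayesian strategies has appeared
before.

Monotonicity is always meant in the non-strict sense, and ``a.a.''\ means for
all but finitely many $n$. The letters $k$ and $C$, also with primes or
subscripts, denote positive constants depending only on $p$. Those without
subscripts may change from line to line.

The paper proceeds as follows. Section \ref{sec:game} describes the game and
states the two tests. Section \ref{sec:prelim} contains preliminary lemmas,
including the expansion that determines $\gamma$. We construct Skeptic's
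strategy in Section \ref{sec:validity} and Reality's strategy in Section
\ref{sec:reality}. Bayesian strategies are treated in Section \ref{sec:bayes},
and the cases $p=1$ and $p>2$ in Section \ref{sec:other}. Section
\ref{sec:discussions} discusses the results.

\section{The one-sided unbounded forecasting game and two integral tests}
\label{sec:game}

We use the game of \cite{Sato}.
\begin{quote}
{\sc One-sided unbounded forecasting game} (OUFG)\\
Skeptic has a capital $\cK_0>0$. In each round $n=1,2,\dots$:\\
\hspace*{5mm}Skeptic chooses $M_n\in\mathbb R$;\\
\hspace*{5mm}Reality chooses $x_n\ge-1$;\\
\hspace*{5mm}the capital becomes $\cK_n=\cK_{n-1}+M_nx_n$.
\end{quote}
A strategy of Skeptic is required to keep $\cK_n\ge0$ on every path. Since
$x_n$ can be arbitrarily large, this implies $M_n\ge0$. The strategy
\emph{weakly forces} an event if $\sup_n\cK_n=\infty$ on all paths outside the
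event, and \emph{forces} it if $\cK_n\to\infty$ on those paths. An event that
can be weakly forced can also be forced \cite[Lemma 3.1]{SV}. A \emph{Bayesian
strategy} is one with capital \eqref{eq:bayes}, where $\mu$ is any nonzero
finite Borel measure on $[0,1]$.

The following assumption is in force until the end of Section \ref{sec:bayes}.

\begin{assumption}\label{ass}
We have $1<p<2$, $q=p/(p-1)$ and $V_n=\sum_{i=1}^nf(x_i)$, where
\[
\min(x^2,|x|^p)\le f(x)\le|x|^p\qquad(x\ge-1).
\]
\end{assumption}

In particular $f(x)=x^p$ for $x\ge1$. Let $u$ and $\gamma$ be given by
\eqref{eq:gamma}; Lemma \ref{lem:constants} shows that $u$ is well defined. Put
\[
\varphi(t)=t-\ln(1+t),\qquad c=\max_{t>0}\frac{\varphi(t)}{t^p},\qquad
\kappa=\frac1{q(cp)^{q-1}} .
\]
For a positive increasing function $\psi$ on $(0,\infty)$ consider the event
\[
E_\psi:\qquad V_n\to\infty\ \ \Rightarrow\ \ S_n\le V_n^{1/p}\psi(V_n)\quad a.a.
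\]
and the integrals
\[
I_\alpha(\psi)=\int_1^\infty\psi(\lambda)^{q\alpha}
e^{-\kappa\psi(\lambda)^q}\frac{d\lambda}{\lambda},\qquad 0<\alpha\le\frac12 .
\]

\begin{theorem}\label{thm:game}
In OUFG, under Assumption \ref{ass}, Skeptic can force $E_\psi$ if and only if
$I_\gamma(\psi)<\infty$.
\end{theorem}

\begin{theorem}\label{thm:bayes}
In OUFG, under Assumption \ref{ass}, some Bayesian strategy weakly forces
$E_\psi$ if and only if $I_{1/2}(\psi)<\infty$. Moreover, if
$I_{1/2}(\psi)=\infty$, then for every finite Borel measure $\mu$ on $[0,1]$
and every $\eta>0$ there is a path outside $E_\psi$ on which
\begin{equation}\label{eq:hindsight}
\int_{[0,1]}\sup_{n\ge0}Z_n(\epsilon)\,\mu(d\epsilon)\le\mu([0,1])+\eta .
\end{equation}
\end{theorem}

Applying \eqref{eq:hindsight} to the total variation measure shows that finite
signed priors do not help either, with or without freezing of accounts.

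If $\kappa\psi(\lambda)^q=\ln_2\lambda+\beta\ln_3\lambda$ for large $\lambda$,
then $I_\alpha(\psi)<\infty$ exactly when $\beta>1+\alpha$. This gives the
following corollary.

\begin{corollary}
Under Assumption \ref{ass}, for each $\beta$ in the nonempty interval
$(1+\gamma,3/2]$, Skeptic can force \eqref{eq:typical}, but no Bayesian
strategy weakly forces it.
\end{corollary}

\begin{remark}
As $p\uparrow2$ we have $u\to0$, and $c,\kappa,\gamma$ all tend to $1/2$. Both
tests then formally become \eqref{eq:efkp}. As $p\downarrow1$ we have
$u\to\infty$ and $\gamma\to0$; see \eqref{eq:identities}.
\end{remark}

\section{Preliminary results}\label{sec:prelim}

\subsection{The constants}

Define
\[
\rho=\ln(1+u)-\frac u{1+u},\qquad \delta=\min\bigl(1/2,\,c^{1/(2-p)}\bigr),
\qquad w(t)=\min(t^2,c|t|^p).
\]
Note that $w(t)=t^2$ for $|t|\le\delta$.

\begin{lemma}\label{lem:constants}
\begin{enumerate}
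\item The equation in \eqref{eq:gamma} has a unique solution $u>0$. It is the
unique maximizer of $\varphi(t)/t^p$, and the second derivative there is
negative. Furthermore
\begin{equation}\label{eq:identities}
cu^p=\varphi(u),\quad pcu^p=\frac{u^2}{1+u},\quad
\rho=(p-1)cu^p,\quad \gamma=\frac{\varphi(u)}{2(1+u)\rho}\in\Bigl(0,\frac12\Bigr).
\end{equation}
\item For $t\ge-\delta$ we have $w(t)\ge\varphi(t)$, with equality only at $0$
and $u$. In a neighborhood of $u$, $w(t)=ct^p$.
\item For $0<\epsilon\le\delta$ and $x\ge-1$ we have
$c\epsilon^pf(x)\ge w(\epsilon x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\varphi(t)=t^2\int_0^1 s(1+ts)^{-1}ds$. Hence for $t>0$
\[
r(t):=\frac{(1+t)\varphi(t)}{t^2}=\int_0^1\frac{s(1+t)}{1+ts}\,ds
\]
has a positive derivative and increases from $1/2$ to $1$. The equation for $u$
is $r(u)=1/p$, and the derivative of $\ln(\varphi(t)/t^p)$ is $(1/r(t)-p)/t$.
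This proves the assertions on $u$ and the first two identities. The other two
follow from $\rho=u^2/(1+u)-\varphi(u)$. Also
\[
\varphi(u)=\int_0^u\frac{t}{1+t}\,dt<\int_0^u\ln(1+t)\,dt=(1+u)\rho,
\]
so that $\gamma<1/2$.

The integral formula for $\varphi$ gives $\varphi(t)<t^2$ for $t\ge-1/2$,
$t\ne0$. Together with the first part this proves the second. For the third, if
$|x|\le1$ then $c\epsilon^pf(x)\ge c\epsilon^px^2\ge\epsilon^2x^2$, and if
$x>1$ then $c\epsilon^pf(x)=c(\epsilon x)^p$.
\end{proof}

For $s\in\mathbb R$ and $v>0$ let
\begin{equation}\label{eq:J}
J(s,v)=\sup_{\epsilon\ge0}(\epsilon s-c\epsilon^pv)
=\kappa\left(\frac{\max(s,0)}{v^{1/p}}\right)^q .
\end{equation}
For $s>0$ the supremum is attained at $\theta=\theta(s,v)=(s/(cpv))^{q-1}$, and
\begin{equation}\label{eq:theta}
\theta s=qJ(s,v),\qquad c\theta^pv=(q-1)J(s,v),\qquad
\frac{\partial J}{\partial s}=\theta .
\end{equation}
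As a supremum of linear functions, $J$ is subadditive. In particular
\begin{equation}\label{eq:overshoot}
J(s+x,v+x^p)\le J(s,v)+\kappa\qquad(x>0).
\end{equation}
If $s>0$, $s+x>0$, $r\ge0$ and $y=J(s,v)$, then \eqref{eq:theta} gives
\begin{equation}\label{eq:Y}
J(s+x,v+r)=Y(y,\theta x,c\theta^pr),\qquad
Y(y,t,w):=y\Bigl(1+\frac t{qy}\Bigr)^q\Bigl(1+\frac w{(q-1)y}\Bigr)^{1-q}.
\end{equation}

\subsection{An expansion for one round}

Fix $T=2\max(u,e^\kappa)$. For $b\in\mathbb R$ define
\begin{align*}
L_b(y)&=y-\gamma\ln y+\frac by,\\
D_b(y,t)&=\ln\bigl(1+tL_b'(y)\bigr)+L_b(y)-L_b\bigl(Y(y,t,w(t))\bigr).
\end{align*}
Thus $D_b$ compares the logarithmic gain from betting the proportion
$\theta L_b'(y)$ with the change of $L_b(J)$. Both directions of Theorem
\ref{thm:game} rest on the next lemma.

\begin{lemma}\label{lem:key}
There is $b>0$ such that the following hold for every sufficiently large
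$y_0\ge2$. On $[y_0/2,\infty)$ we have $1/2\le L'_{\pm b}\le1$, and
$\exp L_{-b}$ is convex. For $y\ge y_0$ and $-\delta\le t\le T$ we have
$Y(y,t,w(t))\ge y/2$ and
\begin{equation}\label{eq:key}
D_b(y,t)\ge0,\qquad D_{-b}(y,u)\le-y^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
At first let $b$ be any real number. The $O$-terms below are uniform in
$t\in[-\delta,T]$ and in $b$, provided that $y\ge|b|$ and $y$ exceeds a constant
depending only on $p$. Near the origin Taylor's formula gives
\[
\Bigl(1+\frac\xi q\Bigr)^q\Bigl(1+\frac\zeta{q-1}\Bigr)^{1-q}
=1+\xi-\zeta+\frac{(\xi-p\zeta)^2}{2p}+O(|\xi|^3+|\zeta|^3).
\]
Since $0\le w(t)\le t^2$, it follows that $Y=Y(y,t,w(t))$ satisfies
\[
Y-y=t-w(t)+\frac{Q(t)}y+O\Bigl(\frac{t^2}{y^2}\Bigr),\qquad
Q(t):=\frac{(t-pw(t))^2}{2p}=O(t^2).
\]
In particular $Y-y=O(|t|)$ and $Y\ge y/2$. Write $L_b'(y)=1-\eta$, where
$\eta=\gamma/y+b/y^2$ and $|\eta|\le2/y$. On $[y/2,\infty)$ we have
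$L_b''=O(y^{-2})$. Therefore
\begin{align*}
L_b(Y)-L_b(y)&=(1-\eta)(t-w(t))+\frac{Q(t)}y+O\Bigl(\frac{t^2}{y^2}\Bigr),\\
\ln(1+t-\eta t)&=\ln(1+t)-\frac{\eta t}{1+t}+O\Bigl(\frac{t^2}{y^2}\Bigr).
\end{align*}
With $g=w-\varphi$ and $R(t)=t^2/(1+t)-w(t)=O(t^2)$, subtraction gives
\begin{equation}\label{eq:expansion}
D_b(y,t)=g(t)+\frac{\gamma R(t)-Q(t)}y+\frac{bR(t)}{y^2}
+O\Bigl(\frac{t^2}{y^2}\Bigr).
\end{equation}
By \eqref{eq:identities},
\begin{equation}\label{eq:cancel}
g(u)=0,\qquad R(u)=\rho,\qquad
Q(u)=\frac{u^2}{2p(1+u)^2}=\frac{\varphi(u)}{2(1+u)}=\gamma\rho .
\end{equation}
So the first two terms of \eqref{eq:expansion} vanish at $t=u$. This is the
property that determines $\gamma$.

By Lemma \ref{lem:constants} and \eqref{eq:cancel}, there is an open interval
$\mathcal N\subset(0,T)$ containing $u$, independent of $b$, on which
\[
g(t)\ge k(t-u)^2,\qquad |\gamma R(t)-Q(t)|\le C|t-u|,\qquad R(t)\ge\rho/2 .
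\]
For $b>0$ and $t\in\mathcal N$ we obtain
\[
D_b(y,t)\ge k(t-u)^2-\frac{C|t-u|}y+\frac{b\rho/2-C'}{y^2}
\ge\frac{b\rho/2-C'-C^2/(4k)}{y^2},
\]
and also $D_{-b}(y,u)\le(C'-b\rho)/y^2$. Fix $b$ so large that the first
numerator is nonnegative and $C'-b\rho\le-1$.

The function $g(t)/t^2$ extends continuously to $t=0$ with the value $1/2$, and
it is positive on the compact set $[-\delta,T]\setminus\mathcal N$. On this set
\eqref{eq:expansion} gives $D_b(y,t)\ge k't^2-O(t^2/y)$, which is nonnegative
for large $y$. This proves \eqref{eq:key}. The remaining assertions hold because
$L'_{\pm b}(y)=1-\gamma/y\mp b/y^2$ and $L''_{-b}+(L'_{-b})^2\to1$.
\end{proof}

We fix $b$ and $y_0$ as in the lemma. We take $y_0$ so large that also
\begin{equation}\label{eq:tau-small}
\tau+c\tau^p\le1\qquad\text{for }0<\tau\le(cuy_0^2)^{1-q}.
\end{equation}

\subsection{Reduction of the boundary}

Put $H=\kappa\psi^q$ and $\omega_\alpha(y)=y^\alpha e^{-y}$. The function
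$\omega_\alpha$ is decreasing on $[1,\infty)$, and $I_\alpha(\psi)$ is a constant
multiple of $\int_1^\infty\omega_\alpha(H(\lambda))\,d\lambda/\lambda$. We call
round $n$ a \emph{crossing} if $J(S_n,V_n)>H(V_n)$. A path lies outside $E_\psi$
exactly when $V_n\to\infty$ and there are infinitely many crossings. Only the
values of $H$ at large $\lambda$ matter. We may lower $H$ when proving that
$E_\psi$ can be forced, and raise it when proving the opposite.

\begin{lemma}\label{lem:reduction}
Let $0<\alpha\le1/2$.
\begin{enumerate}
\item If $I_\alpha(\psi)<\infty$, then $H\to\infty$, and the integral remains
finite when $H$ is replaced by $\min(H,2\ln_2\lambda)$ for large $\lambda$.
After this replacement there is a positive, bounded, decreasing function $h$ on
$[1,\infty)$ with
\begin{equation}\label{eq:h}
\int_1^\infty h(\lambda)\frac{d\lambda}\lambda<\infty,\qquad
\lim_{\lambda\to\infty}\frac{h(\lambda^2)}{\omega_\alpha(H(\lambda))}=\infty .
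\end{equation}
\item If $I_\alpha(\psi)=\infty$, then the integral remains infinite when $H$ is
replaced by $\max(H,\frac12\ln_2\lambda)$ for large $\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
For bounded $H$ the integral diverges, and for $2\ln_2\lambda$ it converges.
This gives the first two assertions. Choose $\lambda_0$ large with
$H(\lambda_0)\ge1$ and let
$h_0(\lambda)=\omega_\alpha(H(\max(\sqrt\lambda,\lambda_0)))$. Then $h_0$
decreases to $0$ and is integrable with respect to $d\lambda/\lambda$. By
dominated convergence there are $a_j\in(0,2^{-j}]$ with
$\int_1^\infty\min(h_0,a_j)\,d\lambda/\lambda\le2^{-j}$. The function
$h=\sum_j\min(h_0,a_j)$ satisfies \eqref{eq:h}.

For the second part let $\widetilde H=\max(H,\frac12\ln_2\lambda)$. We may
assume that $\widetilde H(\Lambda)=\frac12\ln_2\Lambda$ for arbitrarily large
$\Lambda$, since otherwise $\widetilde H=H$ eventually. If
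$\widetilde H(\lambda_0)\ge1$, the integral over $[\lambda_0,\Lambda]$ is then at
least $(\ln\Lambda)^{-1/2}\ln(\Lambda/\lambda_0)$, which is unbounded.
\end{proof}

\section{Validity via a non-Bayesian strategy}\label{sec:validity}

In this section we prove that $I_\gamma(\psi)<\infty$ is sufficient in Theorem
\ref{thm:game}. We first find a function $U$ of the self-normalized sum whose
increase Skeptic can cover by betting, up to a multiple of the increase of
$\ln V_n$. We then discount $U$ by $h$. For sub-Gaussian sums, a process of this
shape was obtained from an improper prior by Koolen, P\'erez-Ortiz and Lardy
\cite{KPL}. Betting by means of potential functions is familiar from online
learning \cite{OP}.

\subsection{A potential function}

Choose a positive increasing $C^2$ function $U$ on $\mathbb R$ that is constant
on $(-\infty,0]$ and satisfies
\[
U(z)=\exp L_b(\kappa z^q)\qquad\text{for }z\ge(y_0/(2\kappa))^{1/q}.
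\]
Such a function is obtained by smoothly cutting off the derivative of the
right-hand side just to the left of this range. Let $z_0=(y_0/\kappa)^{1/q}$ and
$\sigma=cp\delta^{p-1}$. Fix $v_0\ge1$ such that $U'\le v_0^{1/p}U$ on
$(-\infty,z_0]$.

\begin{lemma}\label{lem:potential}
Let $v\ge v_0$, $s\le\sigma v$ and $x\ge-1$. Put $v'=v+f(x)$, $z=s/v^{1/p}$ and
$z'=(s+x)/(v')^{1/p}$. Then $U(z)+U'(z)v^{-1/p}x\ge0$ and
\begin{equation}\label{eq:potential}
U(z')\le U(z)+U'(z)v^{-1/p}x+C_1\ln\frac{v'}v .
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $z\ge z_0$, so that $y=J(s,v)\ge y_0$. The condition
$s\le\sigma v$ means $\theta\le\delta$. Hence $t=\theta x\ge-\delta$, and by
\eqref{eq:theta}
\[
U(z)+U'(z)v^{-1/p}x=U(z)\bigl(1+tL_b'(y)\bigr)\ge0 .
\]
If $t\le T$, then \eqref{eq:Y} and Lemma \ref{lem:constants}(3) give
$J(s+x,v')\le Y(y,t,w(t))$. By Lemma \ref{lem:key},
\[
U(z')\le\exp L_b\bigl(Y(y,t,w(t))\bigr)\le U(z)\bigl(1+tL_b'(y)\bigr).
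\]
If $t>T$, then $x>1$ and $f(x)=x^p$. By \eqref{eq:overshoot} and
$1/2\le L_b'\le1$,
\[
U(z')\le e^\kappa U(z)\le U(z)\bigl(1+tL_b'(y)\bigr).
\]

Now suppose that $z<z_0$. The first assertion follows from the choice of $v_0$.
Put $\xi=x/v^{1/p}\ge-1$. Since $z'=(z+\xi)(v/v')^{1/p}$ and $U$ is constant on
$(-\infty,0]$, we have $U(z')\le U(z+\xi)$. If $\xi\le1$, then
\[
U(z+\xi)\le U(z)+U'(z)\xi+C\xi^2,
\]
because $U''$ is bounded on $(-\infty,z_0+1]$. Moreover
$f(x)/v\ge\min(x^2/v,|\xi|^p)\ge\xi^2$, so that $\ln(v'/v)\ge\xi^2\ln2$. If
$\xi>1$, then $f(x)=x^p>v$. Hence $\ln(v'/v)\ge\ln2$, while
$U(z')\le\exp L_b(y_0+\kappa)$ by \eqref{eq:overshoot}. In both cases
\eqref{eq:potential} holds with a sufficiently large $C_1$.
\end{proof}

\subsection{The strategy and its capital process}

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:game}]
Take $H$ and $h$ from Lemma \ref{lem:reduction}(1) with $\alpha=\gamma$. Skeptic
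computes
\[
v_n=v_0+V_n,\qquad s_0=0,\qquad s_n=\min(s_{n-1}+x_n,\ \sigma v_n),\qquad
z_n=s_n/v_n^{1/p},
\]
and announces
\begin{equation}\label{eq:strategy}
M_n=h(v_{n-1})\,U'(z_{n-1})\,v_{n-1}^{-1/p}.
\end{equation}
Let
\[
\Phi_n=h(v_n)U(z_n)+C_1\int_{v_n}^\infty h(\lambda)\frac{d\lambda}\lambda,
\qquad \cK_0=\Phi_0 .
\]
We apply Lemma \ref{lem:potential} to $(s_{n-1},v_{n-1},x_n)$. The minimum in
the definition of $s_n$ can only lower $U(z_n)$. Multiplying
\eqref{eq:potential} by $h(v_n)$, and using the nonnegativity in the lemma and
the monotonicity of $h$, we get
\[
h(v_n)U(z_n)\le h(v_{n-1})U(z_{n-1})+M_nx_n
+C_1\int_{v_{n-1}}^{v_n}h(\lambda)\frac{d\lambda}\lambda .
\]
Thus $\Phi_n\le\Phi_{n-1}+M_nx_n$, and $\cK_n\ge\Phi_n>0$ on every path.

Consider a path with $V_n\to\infty$ and infinitely many crossings. We claim that
\begin{equation}\label{eq:near}
J(s_n,v_n)\ge H(V_n)-1\qquad\text{for infinitely many }n .
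\end{equation}
If $s_n=\sigma v_n$ infinitely often, this follows from
$J(\sigma v,v)=\kappa\sigma^qv$ and $H(\lambda)\le2\ln_2\lambda$. Otherwise
$S_n-s_n$ is eventually constant. At crossings we then have
\[
J(s_n,v_n)\ge H(V_n)\bigl(1-O(V_n^{-1/p})\bigr)=H(V_n)-o(1),
\]
which again gives \eqref{eq:near}. For large $n$ satisfying \eqref{eq:near},
\[
\cK_n\ge h(v_n)\exp L_b\bigl(H(V_n)-1\bigr)
\ge\frac{h(V_n^2)}{e\,\omega_\gamma(H(V_n))}.
\]
The right-hand side tends to infinity by \eqref{eq:h}. Hence the strategy weakly
forces $E_\psi$, and so $E_\psi$ can be forced.
\end{proof}

\section{A lower bound for all strategies}\label{sec:reality}

Here we assume $I_\gamma(\psi)=\infty$. We construct a randomized strategy of
Reality with conditional mean at most zero under which $E_\psi$ fails almost
surely. The use of randomization for such a purpose is standard; see
\cite[Chapter 4]{SV} and \cite{MT}.

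The strategy will make infinitely many moves $x_n\ge1$, so $V_n\to\infty$ for
every $f$ in Assumption \ref{ass}. Lowering $V_n$ preserves a crossing. We may
therefore assume in this section that $f(x)=|x|^p$.

\subsection{Reality's strategy}

For $a>0$ and $0<d\le1$, the \emph{fair move} $(a,-d)$ equals $a$ with
probability $d/(a+d)$ and $-d$ otherwise. We write $S,V,J,\theta$ for the
current values of $S_n$, $V_n$, $J(S_n,V_n)$, $\theta(S_n,V_n)$. Fix an integer
$N\ge2$ such that
\[
\kappa(N-1)^q(N+2)^{1-q}\ge y_0+1 .
\]
By Lemma \ref{lem:reduction}(2) we may assume $H\to\infty$. After raising $H$ on
a bounded interval, we may also assume $H\ge\kappa N$ everywhere.

Reality plays in cycles. A cycle begins with $S=0$ and $V=v\ge1$. Put
$a=v^{1/p}$, $m=\lceil a\rceil$ and $\ell=H(v^2)$.
\begin{description}
\item[Stage 1.] Repeat the fair move $(a,-a/m)$ until there have been $N$
positive moves or $m$ negative moves. In the first case call the stage
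successful and go to Stage 2. Otherwise go to Stage 3.
\item[Stage 2.] As long as $y_0\le J\le\ell$, make the fair move
\[
(u/\theta,\,-\tau/\theta),\qquad \tau=\min\bigl(\theta,(cuJ^2)^{1-q}\bigr),
\]
recomputing $\theta$ and $\tau$ in every round. Then go to Stage 3.
\item[Stage 3.] If $S>0$, return to $S=0$ by $\lceil S\rceil$ equal negative
moves. If $S<0$, repeat the fair move $(-S,-1)$, with the current $S$, until
$S=0$.
\end{description}
Before the first cycle Reality plays $x_1=-1$ and carries out Stage 3. All these
moves are at least $-1$ and have conditional mean at most zero.

\begin{lemma}\label{lem:cycle}
Conditionally on the history up to the start of a cycle, the cycle ends almost
surely. Let $v'$ be the value of $V$ at its end. Then
\begin{enumerate}
\item Stage 1 is successful with probability at least $k_1$, and in that case
$v'\ge2v$;
\item with probability at least $k_2\,\omega_\gamma(\ell)$, Stage 2 is reached
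and ends with $J>\ell$;
\item $P(v'>rv)\le C_2r^{-1/p}$ for all $r\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
In Stage 1 a positive move has probability $1/(m+1)$. The probability of success
is therefore
\[
\sum_{i=0}^{m-1}\binom{N-1+i}{i}\frac1{(m+1)^N}\Bigl(\frac m{m+1}\Bigr)^i
\ge\frac1{e(m+1)^N}\binom{N+m-1}N\ge\frac1{e\,2^NN!}=:k_1 .
\]
Throughout this stage $-a\le S\le Na$ and $V\le(N+2)v$. On success
$S\ge(N-1)a$ and $V\ge(N+1)v$. This proves (1), and shows that Stage 2 starts
with $y_0+1\le J\le\kappa N\le\ell$.

We next show that $W(J)$ is a submartingale during Stage 2, where
$W=\exp L_{-b}$. Let $y$ be the current value of $J$, and let $y_+$ and $y_-$ be
its values after the positive and the negative move. By \eqref{eq:Y},
$y_+=Y(y,u,w(u))$. Lemma \ref{lem:key} and \eqref{eq:overshoot} give
$y/2\le y_+\le y+\kappa$ and
\[
W(y_+)=W(y)\bigl(1+uL_{-b}'(y)\bigr)e^{-D_{-b}(y,u)}
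\ge W(y)\bigl(1+uL_{-b}'(y)+y^{-2}\bigr).
\]
Taking $\epsilon=\theta$ in \eqref{eq:J} and using \eqref{eq:tau-small}, we get
$y\ge y_-\ge y-\tau-c\tau^p\ge y_0/2$. Since $W$ is convex and increasing on
$[y_0/2,\infty)$ and $L'_{-b}\le1$,
\[
W(y_-)\ge W(y)\bigl(1-\tau L_{-b}'(y)-c\tau^p\bigr).
\]
The two moves have probabilities $\tau/(u+\tau)$ and $u/(u+\tau)$. So the
conditional mean of the next value of $W(J)$ is at least
\[
W(y)\Bigl(1+\frac{\tau y^{-2}-cu\tau^p}{u+\tau}\Bigr)\ge W(y),
\]
because $\tau^{p-1}\le1/(cuy^2)$.

During Stage 2, including its final state, $y_0/2\le J\le\ell+\kappa$. Hence
\begin{equation}\label{eq:VS}
S>0,\qquad V\le CS^p .
\end{equation}
Thus $S$, stopped at the end of the stage, is a positive martingale and
converges almost surely. Suppose that $S$ converges and the stage does not end.
Then $V\ge1$ is bounded by \eqref{eq:VS}, so $\theta$ stays in a compact subset
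of $(0,\infty)$ by \eqref{eq:theta}. The moves are then bounded away from zero,
which contradicts convergence. So Stage 2 ends almost surely. Let $P_\ell$ be
the probability that it ends with $J>\ell$, given its initial state. Optional
stopping for the bounded submartingale $W(J)$ yields
\[
W(y_0+1)\le W(y_0)+P_\ell\,W(\ell+\kappa)
\le W(y_0)+\frac{e^\kappa P_\ell}{\omega_\gamma(\ell)} .
\]
Together with (1) this proves (2).

Stage 3 can start with $S<0$ only after an unsuccessful Stage 1. In that case
$-S$ is a nonnegative martingale starting at or below $a$. It would tend to
infinity if the stage did not end, so the stage ends almost surely.

Let $S^*$ be the maximum of $|S|$ over the cycle. The maximal inequality for the
nonnegative martingales of Stages 2 and 3 gives $P(S^*>ra)\le N/r$ for $r\ge N$.
Stage 3 adds at most $S^*+(S^*)^p$ to $V$. Combining this with the bound in
Stage 1, with \eqref{eq:VS} and with $a\ge1$, we obtain $v'\le C\max(a,S^*)^p$.
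Since $a^p=v$, this proves (3).
\end{proof}

\subsection{Infinitely many crossings}

\begin{proof}[Proof of necessity in Theorem \ref{thm:game}]
Let $\cF_j$ be the history up to the start of cycle $j$, and let $V^{(j)}$ be
the value of $V$ at that time. By Lemma \ref{lem:cycle}(1),
\[
E\bigl[(V^{(j+1)})^{-1/p}\bigm|\cF_j\bigr]
\le\bigl(1-k_1(1-2^{-1/p})\bigr)(V^{(j)})^{-1/p}.
\]
Hence $\sum_j(V^{(j)})^{-1/p}<\infty$ almost surely. By Lemma
\ref{lem:cycle}(3) and $1/2<1/p$, we have
$E[(V^{(j+1)}/V^{(j)})^{1/2}\mid\cF_j]\le C$. Markov's inequality and the
Borel--Cantelli lemma then show that, almost surely, $V^{(j)}\le e^{C_3j}$ for
all large $j$.

Let $G_j\in\cF_{j+1}$ be the event that Stage 2 of cycle $j$ is reached and ends
with $J>H((V^{(j)})^2)$, and that $V^{(j+1)}\le(V^{(j)})^2$. On $G_j$ the last
round of Stage 2 is a crossing. By Lemma \ref{lem:cycle}, almost surely for
large $j$,
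\[
P(G_j\mid\cF_j)\ge k_2\,\omega_\gamma\bigl(H(e^{2C_3j})\bigr)
-C_2(V^{(j)})^{-1/p}.
\]
The function $\omega_\gamma\circ H$ is decreasing and $I_\gamma(\psi)=\infty$.
Hence $\sum_jP(G_j\mid\cF_j)=\infty$ almost surely. By L\'evy's conditional
Borel--Cantelli lemma, infinitely many $G_j$ occur. Each corresponding cycle
contains a move at least $1$ in Stage 1. Thus $E_\psi$ fails almost surely.

Now fix any strategy of Skeptic. Only finitely many histories of each length
occur, so $\cK_n$ is measurable and integrable. Since $M_n\ge0$, it is a
nonnegative supermartingale, and so it is almost surely bounded. Hence there is
a path outside $E_\psi$ with $\sup_n\cK_n<\infty$.
\end{proof}

\begin{remark}
For Borel $f$, Theorem \ref{thm:game} has a measure-theoretic form: $E_\psi$
holds almost surely for every supermartingale $S_n$ with $S_0=0$ and increments
at least $-1$ if and only if $I_\gamma(\psi)<\infty$. Indeed, the capital of
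\eqref{eq:strategy} is a nonnegative supermartingale for every such $S_n$, and
the process of this section is an example for the converse.
\end{remark}

\section{The upper class of Bayesian strategies}\label{sec:bayes}

In this section we prove Theorem \ref{thm:bayes}.

\subsection{A prior for the convergent case}

This direction adapts the localization argument of \cite{Sato} to the
exponential bound of \cite{DKL}.

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:bayes}]
Take $H$ and $h$ from Lemma \ref{lem:reduction}(1) with $\alpha=1/2$. Let $\mu$
have the density $h(1/\epsilon)/\epsilon$ on $(0,1]$. It is finite by
\eqref{eq:h}. By Lemma \ref{lem:constants},
\[
Z_n(\epsilon)\ge\exp(\epsilon S_n-c\epsilon^pV_n)\qquad(0<\epsilon\le\delta).
\]
Let $n$ be a crossing with $V_n$ large. Put $y=H(V_n)$, define $s\in(0,S_n)$ by
$J(s,V_n)=y$, and let $\theta=\theta(s,V_n)$. Since $1\le y\le2\ln_2V_n$,
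\eqref{eq:theta} gives $V_n^{-2}\le\theta\le\delta/2$. For $\epsilon=r\theta$
with $1\le r\le1+y^{-1/2}$,
\[
\epsilon s-c\epsilon^pV_n=y\bigl(qr-(q-1)r^p\bigr)
\ge y-\frac p2\,y(r-1)^2\ge y-1 .
\]
Integrating over these $\epsilon$, we obtain
\[
\cK_n^\mu\ge e^{y-1}h(V_n^2)\ln(1+y^{-1/2})
\ge\frac{h(V_n^2)}{2e\,\omega_{1/2}(H(V_n))}.
\]
By \eqref{eq:h} the capital is unbounded on every path outside $E_\psi$.
\end{proof}

\subsection{A path against a given prior}

Suppose that $I_{1/2}(\psi)=\infty$ and fix $\mu$. By Lemma
\ref{lem:reduction}(2) we may assume $H(\lambda)\ge\frac12\ln_2\lambda$ for
large $\lambda$. For a large $a_0$ define
\[
X=\{a\ge a_0: H(a^2)\le2\ln_2(a^2)\},\qquad
N(a)=\left\lceil\frac{H(a^2)+2}\rho\right\rceil .
\]
Then
\begin{equation}\label{eq:N}
k\ln_2a\le N(a)\le C\ln_2a\qquad(a\in X).
\end{equation}
Reality will descend by $N(a)a/(1+u)$ and then make $N(a)$ moves of size $a$.
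To describe the effect on the accounts, put
\[
\chi(r)=\ln(1+ur)-\frac{ur}{1+u},\qquad
B(a,\epsilon)=\max\bigl(e^{N(a)\chi(\epsilon a/u)}-1,\,0\bigr).
\]
The function $\chi$ has a negative second derivative, vanishes at $0$ and at a
point $r_1>1$, and has its maximum $\chi(1)=\rho$.

\begin{lemma}\label{lem:cheap}
For each $\eta>0$ there are arbitrarily large $a\in X$ with
$\int B(a,\epsilon)\,\mu(d\epsilon)<\eta$.
\end{lemma}

\begin{proof}
Let $\nu(da)=N(a)^{1/2}e^{-\rho N(a)}\,da/a$ on $X$. Its density with respect to
$da/a$ is at least $k\,\omega_{1/2}(H(a^2))$. The integral of
$\omega_{1/2}(H(a^2))\,da/a$ diverges over $[a_0,\infty)$ and converges over
$[a_0,\infty)\setminus X$. Hence $\nu(X)=\infty$, while $\nu$ is finite on
bounded sets. By Tonelli's theorem it suffices to prove that
\begin{equation}\label{eq:average}
\int_XB(a,\epsilon)\,\nu(da)\le C\qquad\text{for all }\epsilon\in[0,1].
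\end{equation}
This is trivial for $\epsilon=0$. For $\epsilon>0$ substitute $r=\epsilon a/u$,
so that $da/a=dr/r$. The range $r\ge r_1$ contributes nothing.

For $r\le1/2$ we have $0\le\chi(r)\le\min(ur,\chi(1/2))$. With $N=N(a)$ it
follows that
\[
N^{1/2}e^{-\rho N}B(a,\epsilon)\le ur\,N^{3/2}e^{-N(\rho-\chi(1/2))}\le Cr .
\]
So this range contributes at most a constant.

For $1/2\le r\le r_1$ we have $\rho-\chi(r)\ge k(r-1)^2$. The corresponding
$a\in X$, if there are any, lie in an interval whose endpoints have the ratio
$2r_1$. Let $N_\epsilon$ be the least value of $N(a)$ for these $a$. By
\eqref{eq:N}, all of them satisfy $N(a)\le CN_\epsilon$. Their contribution is
therefore at most
\[
CN_\epsilon^{1/2}\int_{\mathbb R}e^{-kN_\epsilon(r-1)^2}dr\le C' .
\]
This proves \eqref{eq:average}.
\end{proof}

\begin{proof}[Proof of necessity and of \eqref{eq:hindsight} in Theorem
\ref{thm:bayes}]
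We construct the path in blocks, each beginning and ending with $S=0$. Suppose
that block $j\ge1$ begins with $V=v$. Choose a large $a=a_j\in X$ with
$\int B(a,\epsilon)\,\mu(d\epsilon)<2^{-j}\eta$, and write $N=N(a)$. Reality
first makes equal negative moves with total $-Na/(1+u)$. Since $p>1$, she can
take them so small that they are allowed and add at most $1$ to $V$. She then
makes $N$ moves equal to $a$. Finally she returns to $S=0$ by negative moves.

After the last positive move, $S=Nau/(1+u)$ and $V\le v+1+Na^p$. By
\eqref{eq:N} and $p<2$, we can take $a$ so large that $V\le a^2$ and
$c(u/a)^p(v+1)\le1$. Using $\epsilon=u/a$ in \eqref{eq:J}, together with
\eqref{eq:identities}, we find
\[
J(S,V)\ge N\Bigl(\frac{u^2}{1+u}-cu^p\Bigr)-1=N\rho-1>H(a^2)\ge H(V).
\]
Thus every block contains a crossing. Since $a_j\ge1$, we have $V_n\to\infty$,
and the path is outside $E_\psi$.

At the beginning of each block $Z_n(\epsilon)\le e^{\epsilon S_n}=1$. Within the
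block, $Z_n(\epsilon)$ is largest either at the beginning or after the last
positive move. At the latter round
\[
Z_n(\epsilon)\le e^{-\epsilon Na/(1+u)}(1+\epsilon a)^N=e^{N\chi(\epsilon a/u)}.
\]
Hence $\sup_nZ_n(\epsilon)\le1+\sum_jB(a_j,\epsilon)$. Integration gives
\eqref{eq:hindsight}, and in particular $\sup_n\cK_n^\mu<\infty$.
\end{proof}

\section{Other values of the exponent}\label{sec:other}

The case $p=2$ is settled in \cite{Sato}. The next proposition shows that there
is no corresponding theory for $p=1$ or $p>2$.

\begin{proposition}
Consider OUFG with $V_n=\sum_{i\le n}|x_i|^p$. If $p=1$, Skeptic cannot force
$V_n\to\infty\Rightarrow\limsup_nS_n/V_n<1$. If $p>2$, there is no increasing
function $G:[0,\infty)\to\mathbb R$ for which he can force
$V_n\to\infty\Rightarrow S_n\le G(V_n)$ a.a.
\end{proposition}

\begin{proof}
As in Section \ref{sec:reality}, it suffices to violate each event almost surely
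by finitely supported moves with conditional mean at most zero.

For $p=1$ let $x_1=-1$, and for $n\ge2$ use independent fair moves
$(n\ln n,-1)$. Almost surely infinitely many of them are positive. At those
rounds $V_n\ge n\ln n$ and $V_n-S_n\le2n$, so $\limsup_nS_n/V_n=1$.

For $p>2$ Reality repeats the following procedure. She plays $-1$, arriving at a
state $(s,v)$. She chooses a positive integer $r>G(v+1)-s$, and then $d$, the
reciprocal of a positive integer, with $r^2d^{p-2}\le1/4$. She makes fair moves
$(d,-d)$ until $|S-s|=r$. The expected increase of $V$ during these moves is
$r^2d^{p-2}$. So with probability at least $1/4$ she ends with $S=s+r$ and
$V\le v+1$, and hence with $S>G(V)$. This happens infinitely often almost
surely, and the moves $-1$ ensure that $V_n\to\infty$.
\end{proof}

\section{Discussions}\label{sec:discussions}

We have shown that for normalization by $p$-th powers, $1<p<2$, Bayesian
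strategies attain the optimal constant $\kappa^{-1/q}$ in the upper law of the
iterated logarithm, but not the optimal next term. The proofs suggest the
following interpretation. When $p=2$, Reality's extremal moves are small, and
the same small moves serve against a wide range of proportions. When $p<2$, the
inequality $\ln(1+t)\ge t-ct^p$ is tight at the single positive point $t=u$. A
path that is extremal for the proportion $\epsilon$ then uses moves of size
about $u/\epsilon$, so the size of the moves carries information about
$\epsilon$. A mixture does not exploit this, and it pays the full factor
$H^{1/2}$ for locating the proportion. The strategy \eqref{eq:strategy} pays only
$H^\gamma$. For large $J$ it bets the fraction
$\theta(1-\gamma/J-b/J^2)$ of the amount $hU$, so it is a plug-in rule with
shrinkage.

Theorem \ref{thm:bayes} concerns accounts that are all opened at round zero, as
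in \eqref{eq:bayes}. It does not cover accounts opened at later stopping times,
and we do not know whether a simple restarting scheme attains the exponent
$\gamma$. Our constants also depend on $p$. It would be interesting to find the
two tests for normalizers near the ends of the range, such as $f(x)=x\ln x$ or
$f(x)=x^2/\ln x$ for large $x$, where exact scale invariance is not available.

\end{document}
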